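# A short proof of accelerated gradient sliding for structured convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan and Ouyang proved that the sum of an $L$-smooth convex function $f$ and an $M$-smooth convex function $h$, with $M\ge L$, can be minimized to accuracy $\varepsilon$ using $\mathcal O(\sqrt{L/\varepsilon})$ gradients of $f$ and $\mathcal O(\sqrt{M/\varepsilon})$ gradients of $h$. We give a self-contained one-page proof. It applies to any closed convex feasible set, norm and prox-function, and it yields smaller constants. The underlying method has a single loop and treats $f$ and $h$ alike, so there is no inner solver to analyze. The two elementary lemmas used in the proof also give a direct derivation of the convergence theorem for Lan and Ouyang's own algorithm, under its original hypotheses. The bounds for strongly convex and bilinear saddle point problems follow by restarting and smoothing.

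## 1 Introduction

The purpose of this paper is to give a short explanation of why accelerated methods can skip gradient computations. The question arose from the bilinear saddle point problem

$$
\psi^*:=\min_{x\in X}\Big\{\psi(x):=f(x)+\max_{y\in Y}\big[\langle Kx,y\rangle-J(y)\big]\Big\},\tag{1.1}
$$

where $f$ is convex and $L$-smooth, $K$ is linear, and $J$ is a simple convex function. Nesterov's smoothing method [9] finds an $\varepsilon$-solution of (1.1) in $\mathcal O(\sqrt{L/\varepsilon}+\|K\|/\varepsilon)$ iterations, each of which calls $\nabla f$. Lan's gradient sliding method [7] needs only $\mathcal O(\sqrt{L/\varepsilon})$ calls to $\nabla f$, but its bound on the number of products with $K$ is of order $1/\varepsilon^2$.

Lan and Ouyang [8] obtained both advantages at once by studying

$$
\phi^*:=\min_{x\in X}\{\phi(x):=f(x)+h(x)\},\tag{1.2}
$$

where $h$ is convex and $M$-smooth with $M\ge L$. Their main result [8, Theorem 2.1 and Corollary 2.2] is that an $\varepsilon$-solution of (1.2) can be computed with

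$$
N_f=3\sqrt{\frac{LV(x_0,x^*)}{\nu\varepsilon}}
\qquad\text{and}\qquad
N_h=(1+\ln3)\Big(\sqrt{\frac ML}+1\Big)N_f\tag{1.3}
$$

evaluations of $\nabla f$ and $\nabla h$, respectively. Here $V$ is a prox-function with modulus $\nu$, and $N_f$ is understood to be rounded up. Their accelerated gradient sliding (AGS) method runs one accelerated method inside another. The proof goes through four lemmas and a proposition, and then checks compatibility conditions on seven parameter sequences, separately for the first outer iteration and for the later ones.

Several other routes to such separate bounds have since been found. Ivanova et al. [4] give a framework for combining different types of oracles. Kovalev et al. [5] use inexact proximal steps for strongly convex Euclidean problems, in which one summand may be nonconvex. Kovalev and Borodich [6] view acceleration as gradient descent on rescaled functions and apply this view recursively, in a Euclidean norm, to sums of several functions and monotone operators. Wu et al. [12] develop a universal, parameter-free sliding method. All of these schemes are nested: a guarantee is proved for an inner method and then passed to an outer one.

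Our proof removes the nesting. We run one sequence of prox steps and refresh the gradient of each summand with its own period. The analysis rests on two observations.

- The gradient of an $L$-smooth summand can be reused for $T$ steps, provided each step includes a prox term with weight $4LT/\nu$, centered at the iterate from $T$ steps earlier.
- These prox terms telescope, leaving $T$ copies of $V(x_0,x^*)$.

After $N$ steps, such a summand therefore contributes at most $4LT^2V(x_0,x^*)/(\nu N^2)$ to the error. Giving $h$ the period $1$ and $f$ the period $\lceil\sqrt{M/L}\rceil$ proves (1.3), with $\sqrt8$ in place of $3$ and $1$ in place of $1+\ln 3$. The assumptions and the type of prox step are those of [8]. As there, the iteration depends on neither $\varepsilon$ nor $V(x_0,x^*)$.

The ingredients have precedents. Prox-centers that lag by one update period, and the resulting telescoping sum, appear in the multi-timescale primal-dual method of Zhang and Jaillet [13, (6) and (10)]. Their extrapolation step also uses the preceding block of iterates. That work treats bilinear problems with a nonsmooth primal term and dual prox steps, and its $1/N^2$ rate requires strong convexity. Taking the gradient at a forecast of a weighted average is the mechanism of the accelerated methods in [1, 10]; see [3, 11] for its connection with optimistic online learning. Averaging prox terms over a block of steps is already done in [7, 8]. Our contribution is to combine a forecast over a whole block with lagged centers, which reduces the proof of (1.3) to the summation of two inequalities.

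Section 2.1 contains the complete proof of the main result. Section 2.2 reproves the convergence theorem for the original AGS iteration, for readers who want the statement about that particular algorithm. Sections 2.3 and 3 recover the consequences drawn in [8], and Section 4 concludes.

### Notation, assumptions and terminology

The set $X\subseteq\mathbb R^d$ is closed and convex, possibly unbounded, and $\|\cdot\|$ is any norm. For a differentiable function $F$, write $l_F(z,x):=F(z)+\langle\nabla F(z),x-z\rangle$. We call $F$ *convex and $L$-smooth*, where $L>0$, if

$$
0\le F(x)-l_F(z,x)\le\frac L2\|x-z\|^2\qquad\forall x,z\in X.\tag{1.4}
$$

A differentiable function $\pi$ that is strongly convex on $X$ with modulus $\nu>0$ defines the *prox-function*

$$
V(z,x):=\pi(x)-l_\pi(z,x)\ \ge\ \frac\nu2\|x-z\|^2.\tag{1.5}
$$

A *prox step* minimizes over $X$ the sum of an affine function and a positive multiple of $\pi$. We differentiate $\pi$ only at starting points and at the results of prox steps, so the usual conventions for the entropy function apply.

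We write $x^*$ for a minimizer of the problem under discussion. An *$\varepsilon$-solution* is a feasible point whose objective value exceeds the minimum by at most $\varepsilon$.

## 2 Gradient sliding for composite smooth optimization

### 2.1 A single-loop method

To avoid writing every formula twice, let $\phi=f_1+\dots+f_m$, where $f_i$ is convex and $L_i$-smooth. Problem (1.2) is the case $m=2$.

---

**Algorithm 1** Single-loop gradient sliding

Choose $x_0\in X$ and positive integer periods $T_1,\dots,T_m$. Set $\bar x_0=x_0$, $x_t=x_0$ for $t<0$, and

$$
a_t:=2t-1,\qquad \beta_i:=4L_iT_i/\nu .
$$

For $t=1,2,\dots$:

1. For each $i$ such that $T_i$ divides $s:=t-1$, put $n:=s+T_i$ and compute
$$
\underline x=\frac1{n^2}\Big(s^2\bar x_s+\sum_{j=s+1}^{n}a_jx_{j-T_i}\Big),\qquad g_{i,t}=l_{f_i}(\underline x,\cdot).\tag{2.1}
$$
For every other $i$, keep $g_{i,t}=g_{i,t-1}$.

2. With $P_{i,t}(x):=a_t\,g_{i,t}(x)+\beta_iV(x_{t-T_i},x)$, set
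$$
x_t=\operatorname*{argmin}_{x\in X}\sum_{i=1}^mP_{i,t}(x),\qquad
\bar x_t=\frac{(t-1)^2\bar x_{t-1}+a_tx_t}{t^2}.\tag{2.2}
$$

---

Each iteration makes one prox step. The gradient of $f_i$ is evaluated once in each *block* $s<t\le n$, where $s=0,T_i,2T_i,\dots$ and $n=s+T_i$. Since $a_t=t^2-(t-1)^2$, we have

$$
\bar x_n=\frac1{n^2}\Big(s^2\bar x_s+\sum_{j=s+1}^na_jx_j\Big),\tag{2.3}
$$

and both (2.1) and (2.3) are convex combinations of points of $X$. Thus $\underline x$ is a forecast of $\bar x_n$, obtained by replacing each future iterate $x_j$ with the known iterate $x_{j-T_i}$.

Our first lemma bounds the cost of linearizing at such a forecast.

**Lemma 2.1.** *Let $F$ be convex and $L$-smooth. Let $v\in X$, and take finitely many points $z_t,c_t\in X$ and weights $\theta_t\ge0$ with $\theta:=\sum_t\theta_t\le1$. Put*

$$
\bar z=(1-\theta)v+\sum_t\theta_tz_t,\qquad \underline z=(1-\theta)v+\sum_t\theta_tc_t.
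$$

*Then*

$$
F(\bar z)\le(1-\theta)F(v)+\sum_t\theta_t\Big[l_F(\underline z,z_t)+\frac{L\theta}{\nu}V(c_t,z_t)\Big].
$$

*Proof.* By (1.4), $F(\bar z)\le l_F(\underline z,\bar z)+\frac L2\|\bar z-\underline z\|^2$. Since $l_F(\underline z,\cdot)$ is an affine minorant of $F$, the first term is at most $(1-\theta)F(v)+\sum_t\theta_tl_F(\underline z,z_t)$. For the second, the triangle and Cauchy–Schwarz inequalities and (1.5) give

$$
\|\bar z-\underline z\|^2\le\Big(\sum_t\theta_t\|z_t-c_t\|\Big)^2\le\theta\sum_t\theta_t\|z_t-c_t\|^2\le\frac{2\theta}\nu\sum_t\theta_tV(c_t,z_t).\qquad\square
$$

The second lemma is the standard three-point inequality [2, 10].

**Lemma 2.2.** *Let $P$ be the sum of an affine function and $\sum_i\beta_iV(c_i,\cdot)$, and let $\beta:=\sum_i\beta_i>0$. If $z$ minimizes $P$ over $X$, then $P(z)\le P(u)-\beta V(z,u)$ for all $u\in X$.*

*Proof.* Since $P-\beta\pi$ is affine, $P(u)=P(z)+\langle\nabla P(z),u-z\rangle+\beta V(z,u)$. The inner product is nonnegative because $z$ is optimal. $\square$

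**Theorem 2.1.** *If $N\ge1$ is a common multiple of $T_1,\dots,T_m$, then Algorithm 1 satisfies*

$$
\phi(\bar x_N)-\phi(u)\le\frac{4V(x_0,u)}{\nu N^2}\sum_{i=1}^mL_iT_i^2\qquad\forall u\in X.\tag{2.4}
$$

*Proof.* Fix $i$ and one of its blocks $s<t\le n$. Apply Lemma 2.1 to $f_i$ with

$$
v=\bar x_s,\qquad z_t=x_t,\qquad c_t=x_{t-T_i},\qquad\theta_t=a_t/n^2.
$$

Then $\bar z=\bar x_n$ by (2.3), and $\underline z=\underline x$ by (2.1). Moreover, $\theta=1-s^2/n^2\le2T_i/n$ and $a_t\le2n$, so $a_tL_i\theta/\nu\le\beta_i$. After multiplication by $n^2$, the lemma yields

$$
n^2f_i(\bar x_n)-s^2f_i(\bar x_s)\le\sum_{t=s+1}^nP_{i,t}(x_t).\tag{2.5}
$$

Next, Lemma 2.2 applied to (2.2), together with $g_{i,t}(u)\le f_i(u)$, gives for every $t$

$$
\sum_{i=1}^mP_{i,t}(x_t)\le a_t\phi(u)+\sum_{i=1}^m\beta_i\big[V(x_{t-T_i},u)-V(x_t,u)\big].\tag{2.6}
$$

Sum (2.5) over all $i$ and all blocks up to $N$, and insert (2.6). Since $\sum_{t=1}^Na_t=N^2$, we obtain

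$$
N^2\big[\phi(\bar x_N)-\phi(u)\big]\le\sum_{i=1}^m\beta_i\sum_{t=1}^N\big[V(x_{t-T_i},u)-V(x_t,u)\big]\le\sum_{i=1}^m\beta_iT_iV(x_0,u).
$$

The last step holds because the inner sum telescopes, $V\ge0$, and $x_{1-T_i}=\dots=x_0$. Substituting $\beta_i=4L_iT_i/\nu$ gives (2.4). $\square$

**Corollary 2.1 (main result).** *Apply Algorithm 1 to (1.2), with period $T=\lceil\sqrt{M/L}\rceil$ for $f$ and period $1$ for $h$. For every $k\ge1$, after $k$ evaluations of $\nabla f$ and $kT$ evaluations of $\nabla h$,*

$$
\phi(\bar x_{kT})-\phi(u)\le\frac{8LV(x_0,u)}{\nu k^2}\qquad\forall u\in X.\tag{2.7}
$$

*In particular, the numbers of evaluations needed for an $\varepsilon$-solution are at most*

$$
N_f=\left\lceil\sqrt{\frac{8LV(x_0,x^*)}{\nu\varepsilon}}\right\rceil
\qquad\text{and}\qquad
N_h=TN_f\le\Big(\sqrt{\frac ML}+1\Big)N_f .
$$

*Proof.* Take $N=kT$ in (2.4) and use $LT^2+M\le2LT^2$. $\square$

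This completes the proof of (1.3). The assumption $M\ge L$ was not used. We add two remarks.

First, if $N_i=N/T_i$ denotes the number of evaluations of $\nabla f_i$, the right-hand side of (2.4) equals $\nu^{-1}V(x_0,u)\sum_i4L_i/N_i^2$. The corresponding terms in the Euclidean bound of [6, Theorem 3] have $4^i$ in place of $4$, with one factor for each level of nesting.

Second, Algorithm 1 stores the last $\max_iT_i$ iterates, but this can be avoided. Within a block $s<t\le n$ of $f_i$, replace each $x_{j-T_i}$ in (2.1) by $x_s$, and replace $V(x_{t-T_i},x)$ in $P_{i,t}$ by

$$
V(x_s,x)+(t-s-1)V(x_{t-1},x).
$$

Lemma 2.1 with $c_t\equiv x_s$ still gives (2.5), since the second term is nonnegative. The bracket in (2.6) becomes

$$
V(x_s,u)+(t-s-1)V(x_{t-1},u)-(t-s)V(x_t,u),
$$

and its sum over the block is $T_i[V(x_s,u)-V(x_n,u)]$. Hence Theorem 2.1 and Corollary 2.1 hold unchanged for this variant, which stores only $\mathcal O(m)$ vectors.

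### 2.2 The original AGS method

The same two lemmas also handle the algorithm of Lan and Ouyang, for all of its admissible parameters. In this subsection we use their notation, which is independent of that in Algorithm 1.

---

**Algorithm 2** The AGS method of [8]

Choose $x_0\in X$ and set $\bar x_0=x_0$. For $k=1,2,\dots$:

1. Set $\underline x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_kx_{k-1}$, $\tilde u_0=\bar x_{k-1}$ and $u_0=x_{k-1}$.

2. For $t=1,\dots,T_k$, with $r_t:=\beta_kp_t+q_t$, compute
$$
\begin{aligned}
\underline u_t&=(1-\lambda_k)\bar x_{k-1}+\lambda_k\big[(1-\alpha_t)\tilde u_{t-1}+\alpha_tu_{t-1}\big],\\
u_t&=\operatorname*{argmin}_{x\in X}\ l_f(\underline x_k,x)+l_h(\underline u_t,x)+\beta_kV(u_0,x)+r_tV(u_{t-1},x),\\
\tilde u_t&=(1-\alpha_t)\tilde u_{t-1}+\alpha_tu_t.
\end{aligned}
$$

3. Set $x_k=u_{T_k}$ and $\bar x_k=(1-\lambda_k)\bar x_{k-1}+\lambda_k\tilde u_{T_k}$.

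---

Here $\gamma_k,\lambda_k,\alpha_t\in(0,1]$, and $\alpha_t,p_t,q_t$ may also depend on $k$. As in [8], the products $\Gamma_k:=\prod_{j=2}^k(1-\gamma_j)$ and $\Lambda_t:=\prod_{j=2}^t(1-\alpha_j)$ are assumed positive. The following statement is Theorem 2.1 of [8].

**Theorem 2.2.** *Suppose that $\gamma_1=1$ and that, in every outer iteration $k$,*

$$
\beta_k\ge\frac{L\gamma_k}\nu,\qquad
r_t\ge\frac{M\lambda_k\alpha_t}\nu\quad(1\le t\le T_k),\qquad
\Lambda_{T_k}(1-\alpha_1)=1-\frac{\gamma_k}{\lambda_k},\tag{2.8}
$$

$$
\frac{\alpha_tq_t}{\Lambda_t}=\frac{\alpha_{t+1}q_{t+1}}{\Lambda_{t+1}},\qquad
\frac{\alpha_t(1+p_t)}{\Lambda_t}=\frac{\alpha_{t+1}p_{t+1}}{\Lambda_{t+1}}\qquad(1\le t<T_k).\tag{2.9}
$$

*Put $\xi_k:=\lambda_k\alpha_{T_k}\big[\beta_k(1+p_{T_k})+q_{T_k}\big]/\Gamma_k$. Then for all $k\ge1$ and $u\in X$,*

$$
\phi(\bar x_k)-\phi(u)\le\Gamma_k\sum_{j=1}^k\xi_j\big[V(x_{j-1},u)-V(x_j,u)\big].\tag{2.10}
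$$

*Proof.* Fix $k$ and omit it from the parameters. Put $v=\bar x_{k-1}$ and $\theta_t=\lambda\alpha_t\Lambda_T/\Lambda_t$. Unrolling the recursion for $\tilde u_t$ expresses $\tilde u_T$ as the convex combination $\Lambda_T(1-\alpha_1)v+\sum_t(\theta_t/\lambda)u_t$. By (2.8), it follows that $\sum_t\theta_t=\gamma$ and $\bar x_k=(1-\gamma)v+\sum_t\theta_tu_t$. Lemma 2.1 with $c_t\equiv u_0$ therefore gives

$$
f(\bar x_k)\le(1-\gamma)f(v)+\sum_{t=1}^T\theta_t\big[l_f(\underline x_k,u_t)+\beta V(u_0,u_t)\big].\tag{2.11}
$$

The points $\bar u_t:=(1-\lambda)v+\lambda\tilde u_t$ satisfy

$$
\bar u_t=(1-\alpha_t)\bar u_{t-1}+\alpha_t(1-\lambda)v+\lambda\alpha_tu_t,
$$

and $\underline u_t$ is the same combination with $u_{t-1}$ in place of $u_t$. Apply Lemma 2.1 to $h$ with the single weight $\lambda\alpha_t$, and bound $h$ at the remaining combination of $\bar u_{t-1}$ and $v$ by convexity. In view of (2.8), this gives

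$$
h(\bar u_t)-h(v)\le(1-\alpha_t)\big[h(\bar u_{t-1})-h(v)\big]+\lambda\alpha_t\big[l_h(\underline u_t,u_t)+r_tV(u_{t-1},u_t)-h(v)\big].
$$

Multiply by $\Lambda_T/\Lambda_t$ and sum over $t$. Since $\bar u_0=v$ and $\bar u_T=\bar x_k$,

$$
h(\bar x_k)\le(1-\gamma)h(v)+\sum_{t=1}^T\theta_t\big[l_h(\underline u_t,u_t)+r_tV(u_{t-1},u_t)\big].\tag{2.12}
$$

The brackets in (2.11) and (2.12) add up to the optimal value of the problem defining $u_t$. Writing $V_t:=V(u_t,u)$, we obtain from Lemma 2.2 that

$$
\phi(\bar x_k)-\phi(u)\le(1-\gamma)\big[\phi(v)-\phi(u)\big]+\sum_{t=1}^T\theta_t\big[\beta V_0+r_tV_{t-1}-(\beta+r_t)V_t\big].
$$

By (2.9), $\theta_t(\beta+r_t)=\theta_{t+1}r_{t+1}$, so $V_1,\dots,V_{T-1}$ cancel from the last sum. The coefficients in each bracket add up to zero, so the remaining coefficients of $V_0$ and $V_T$ are opposite. The sum thus equals

$$
\theta_T(\beta+r_T)(V_0-V_T)=\Gamma_k\xi_k\big[V(x_{k-1},u)-V(x_k,u)\big].
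$$

Dividing by $\Gamma_k$, summing over the outer iterations and using $\gamma_1=1$ proves (2.10). $\square$

The weights of Algorithm 1 suggest a single parameter rule for AGS, with no special first iteration.

**Corollary 2.2.** *Let $T_k\equiv T=\lceil\sqrt{M/L}\rceil$ and $\lambda_k\equiv1$. With $s=(k-1)T$ and $n=s+t$, set*

$$
\gamma_k=\frac{2k-1}{k^2},\quad\beta_k=\frac{4L}{\nu(2k-1)},\quad
\alpha_t=\frac{2n-1}{n^2},\quad q_t=\frac{4M}{\nu(2n-1)},\quad p_t=\frac{(n-1)^2-s^2}{2n-1}.
$$

*Then Algorithm 2 satisfies $\phi(\bar x_k)-\phi(u)\le8LV(x_0,u)/(\nu k^2)$ for all $u\in X$, and so it attains the gradient counts of Corollary 2.1.*

*Proof.* We have $\Gamma_k=1/k^2$ and $\Lambda_t=(s+1)^2/n^2$, whence $\Lambda_T(1-\alpha_1)=s^2/(kT)^2=1-\gamma_k$. The two inequalities in (2.8) follow from $(2j-1)^2\le4j^2$ and $p_t\ge0$. The identities (2.9) hold because $\alpha_t/\Lambda_t=(2n-1)/(s+1)^2$ and $(2n-1)(1+p_t)=n^2-s^2$. Finally, $\xi_k=4(L+M/T^2)/\nu\le8L/\nu$ does not depend on $k$, so (2.10) telescopes. $\square$

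### 2.3 Strongly convex problems

We return to Algorithm 1. For the strongly convex case we make the same additional assumptions as [8]: for some $\mu>0$ and all $x,z\in X$,

$$
f(x)-l_f(z,x)\ge\frac\mu2\|x-z\|^2\qquad\text{and}\qquad V(z,x)\le\frac12\|x-z\|^2.\tag{2.13}
$$

We also use their restarting argument. By a *stage* we mean a run of the method in Corollary 2.1 with

$$
k=k_0:=\Big\lceil4\sqrt{L/(\nu\mu)}\Big\rceil .
$$

The first stage starts at $x_0$, and each later stage starts at the preceding output.

**Corollary 2.3.** *Assume (2.13), $\phi(x_0)-\phi^*\le\Delta_0$ and $0<\varepsilon\le\Delta_0$. Then $S=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages produce an $\varepsilon$-solution of (1.2). They use $k_0S$ evaluations of $\nabla f$ and at most $(\sqrt{M/L}+1)k_0S$ evaluations of $\nabla h$.*

*Proof.* By (2.13) and the optimality of $x^*$, we have $\mu V(x,x^*)\le\frac\mu2\|x-x^*\|^2\le\phi(x)-\phi^*$. By (2.7), a stage started at $x$ ends with error at most $\frac\mu2V(x,x^*)$. Each stage therefore at least halves the error. $\square$

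## 3 Application to bilinear saddle point problems

We now carry out the reductions of [8, Section 3] with Algorithm 1 in place of AGS. Let $Y$ be compact and convex, and let $J$ be convex and continuous on $Y$. Let $W$ be a prox-function on $Y$ with modulus $\omega$, fix $y_0\in Y$, and put $\Omega:=\max_{y\in Y}W(y_0,y)$. To exclude trivial cases, assume $K\neq0$ and $0<\Omega<\infty$. For $\rho>0$, define

$$
h_\rho(x):=\max_{y\in Y}\big[\langle Kx,y\rangle-J(y)-\rho W(y_0,y)\big].
$$

Nesterov's smoothing theorem [9, Theorem 1] states that $h_\rho$ is convex and $M$-smooth with $M=\|K\|^2/(\rho\omega)$, where $\|K\|:=\max\{\langle Kx,y\rangle:\|x\|\le1,\ \|y\|\le1\}$. It also states that $\nabla h_\rho(x)$ is $K^T$ applied to the maximizer. One gradient of $h_\rho$ thus costs one product with each of $K$ and $K^T$.

By definition, $f+h_\rho\le\psi\le f+h_\rho+\rho\Omega$. Applying (2.7) to $f+h_\rho$, with $u=x^*$ a minimizer of $\psi$, gives

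$$
\psi(\bar x_{kT})-\psi^*\le\frac{8LV(x_0,x^*)}{\nu k^2}+\rho\Omega,
\qquad T\le1+\frac{\|K\|}{\sqrt{\rho\omega L}}.\tag{3.1}
$$

### 3.1 Saddle point problems

**Proposition 3.1.** *An $\varepsilon$-solution of (1.1) can be found with $N_f=\big\lceil4\sqrt{LV(x_0,x^*)/(\nu\varepsilon)}\big\rceil$ evaluations of $\nabla f$ and at most*

$$
N_f\Big(1+\|K\|\sqrt{\frac{2\Omega}{\omega L\varepsilon}}\Big)
$$

*products with each of $K$ and $K^T$.*

*Proof.* If $x_0=x^*$, there is nothing to prove. Otherwise take $\rho=\varepsilon/(2\Omega)$ and $k=N_f$ in (3.1). $\square$

These are the bounds $\mathcal O(\sqrt{L/\varepsilon})$ and $\mathcal O(\sqrt{L/\varepsilon}+\|K\|/\varepsilon)$ of [8].

### 3.2 Strongly convex saddle point problems

**Proposition 3.2.** *Assume (2.13), $\psi(x_0)-\psi^*\le\Delta_0$ and $0<\varepsilon\le\Delta_0$. Let $S=\lceil\log_2(15\Delta_0/\varepsilon)\rceil$. An $\varepsilon$-solution of (1.1) can be found with $k_0S$ evaluations of $\nabla f$ and at most*

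$$
k_0\Big(S+18\|K\|\sqrt{\frac{\Omega}{\omega L\varepsilon}}\Big)
$$

*products with each of $K$ and $K^T$.*

*Proof.* Run $S$ stages, applying stage $s$ to $f+h_{\rho_s}$ with $\rho_s=4\Delta_02^{-(s+S)/2}/\Omega$. Let $\delta_s$ be the error in $\psi$ after stage $s$. As in Corollary 2.3, $\mu V(x,x^*)\le\psi(x)-\psi^*$, so (3.1) gives $\delta_s\le\delta_{s-1}/2+\rho_s\Omega$. Hence

$$
2^S\delta_S\le\Delta_0+4\Delta_0\sum_{s=1}^S2^{(s-S)/2}\le15\Delta_0,
$$

and so $\delta_S\le\varepsilon$. By (3.1), the number of products is at most

$$
k_0\sum_{s=1}^S\Big(1+\frac{\|K\|}{\sqrt{\rho_s\omega L}}\Big)
\le k_0\Big(S+\|K\|\sqrt{\frac{\Omega}{4\Delta_0\omega L}}\cdot\frac{2^{S/2}}{1-2^{-1/4}}\Big).
$$

The stated bound follows from $2^S\le30\Delta_0/\varepsilon$. $\square$

As in [8], the number of gradients of $f$ is $\mathcal O(\sqrt{L/\mu}\,\log(1/\varepsilon))$, and the number of operator products is $\mathcal O(1/\sqrt\varepsilon)$.

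## 4 Conclusion

The separate gradient complexities of Lan and Ouyang can be proved without nesting two accelerated methods. In a single sequence of prox steps, refreshing an $L_i$-smooth summand every $T_i$ steps has the same effect on the error bound as replacing $L_i$ by $L_iT_i^2$. Balancing these quantities gives their result in its original generality, with smaller constants. The proof uses one smoothness estimate, the three-point inequality and a telescoping sum. The same tools also suffice for the original AGS method.
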